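# How Much Power Makes FDMA Globally Sum-Rate Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Suppose $K\ge2$ users share $N$ frequency tones under individual power budgets, with Gaussian signaling and interference treated as noise. Hayashi and Luo proved that frequency division multiple access (FDMA) allocations become local maxima of the sum-rate when the budgets are large. We determine how much power global optimality requires in the worst case. Let $a>0$ be the smallest geometric mean of two opposite normalized crosstalk coefficients, let $\rho$ be the smallest ratio of a user's budget to its normalized noise power on a tone, and let $m=\lceil N/K\rceil$. For $\rho>m-1$, we prove that every global maximum is FDMA if

$$a>\max\left\{\frac1{\log(1+\rho)},\ \frac{\big(1-\sqrt{(m-1)/\rho}\,\big)^2}{m\log\frac{1+\rho}{m}+(m-1)\log\frac{m-1}{\rho}}\right\}.$$

This bound is exact when the number of users is unrestricted. For every $a$ below it, we construct a system with sufficiently many users in which no global maximum is FDMA. For each given $K$ and $N$, we also find the worst-case threshold on $\rho$ up to a factor $1+O(\sqrt a)$ as $a\to0$, uniformly in $K$ and $N$. For fixed $K$ this threshold has order $ma^{-K}$, whereas order $ma^{-2}$ suffices for local optimality.

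**Index Terms—** FDMA optimality, power threshold, rounding, spectrum management, sum-rate maximization

## I. INTRODUCTION

When several links occupy one band, they can either overlap or divide the tones among themselves. The second choice, frequency division multiple access (FDMA), removes all crosstalk and reduces power control to water-filling once the tones are assigned. It is therefore useful to know, from the system parameters alone, when FDMA loses no sum-rate.

Hayashi and Luo [1] gave two answers for a frequency selective channel with $K$ users and $N$ tones. The first concerns strong crosstalk. Suppose that at every global maximum each user exhausts its budget and occupies at least $C\ge2$ tones. Then every global maximum is FDMA if the pairwise products of the normalized crosstalk coefficients exceed $\frac14(1+\frac1{C-1})^2$ and, for $K\ge3$, each coefficient exceeds $1/2$.

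The second answer concerns high power. Suppose that all pairwise products are at least $a^2>0$, and that

$$\frac{\text{smallest power budget}}{\text{largest noise power}}\ \ge\ \big(N-(K-1)C\big)\Big(\frac1{a^2}+\frac1a+1\Big). \tag{1}$$

Then every division of the tones that gives each user at least $C\ge1$ of them yields, after water-filling, a *local* maximum [1, Theorem 4.1]. The experiments in [1] suggest that FDMA becomes *globally* optimal at high power, and that paper asks for weaker sufficient conditions for FDMA optimality.

The closest other results concern a continuously divisible band. In that model, Etkin, Parekh and Tse [2] showed that two users should be orthogonal when their crosstalk product exceeds 1. Zhao and Pottie [3] obtained the same conclusion when both coefficients are at least $1/2$, and solved the symmetric two-user problem for weaker crosstalk. Bhaskaran, Hanly, Badruddin and Evans [4] solved the flat symmetric $K$-user problem, in which FDMA competes with a wideband state where all users overlap.

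These results do not settle the question for finitely many tones, because a shared tone cannot be split into sub-bands. Nor does the vanishing of the duality gap as $N\to\infty$ [5], which controls optimal values rather than the support of an optimal solution. To our knowledge, no sharp power threshold was known for general $K$-user, $N$-tone systems.

This paper makes two contributions.

1. We find an explicit crosstalk threshold, depending on the signal to noise ratio $\rho$ and the number $m$ of tones per user, above which every global maximum is FDMA. It needs no symmetry and no assumption about the unknown optimum. For all $\rho\ge m-1$, examples with many users show that it cannot be lowered. At $\rho=m-1\ge4$ it equals the constant $\frac12(1+\frac1{C-1})$ of [1] with $C=m$. For weak crosstalk it requires $\rho$ of order $me^{1/a}$. A single curve thus joins the two regimes studied in [1].

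2. For each given $K$ and $N$, we determine the required power up to a factor $1+O(\sqrt a)$ as $a\to0$. For fixed $K$ it grows as $a^{-K}$. Hence, for $K\ge3$, no constant multiple of (1) guarantees global optimality.

The sufficiency proof converts crosstalk into fractional shares of each tone, in the spirit of the bandwidth reallocation in [3]. It then rounds the shares to whole tones without loss. The rounding adapts pipage rounding [6] and the counting argument of Lenstra, Shmoys and Tardos [7]. The new ingredient is a nonlinear power cost for a fractional tone, which is large enough to permit lossless rounding and small enough to give the exact threshold.

Section II introduces the model and the threshold. Section III proves the sufficient conditions, and Section IV gives the matching examples. Section V lists what remains open. The longer proofs are in the appendices.

We write $\mathcal N=\{1,\dots,N\}$ and $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. Superscripts index tones and subscripts index users. Logarithms are natural, and $0\log0=0$.

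## II. PRELIMINARIES

### A. Channel model

User $k$ has budget $P_k>0$. On tone $n$ it transmits with power $S_k^n$ and sees normalized noise power $\sigma_k^n>0$. The normalized crosstalk coefficient from user $l$ to user $k$ is $\alpha_{lk}^n\ge0$. The sum-rate maximization problem is

$$\begin{aligned}\text{maximize}\quad&\sum_{n,k}R_k^n,\qquad R_k^n:=\log\Big(1+\frac{S_k^n}{\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^nS_l^n}\Big)\\ \text{subject to}\quad&\sum_nS_k^n\le P_k,\qquad S_k^n\ge0.\end{aligned} \tag{2}$$

User $k$ is *active* on tone $n$ if $S_k^n>0$. A tone is *shared* if at least two users are active on it. A feasible allocation is *FDMA* if no tone is shared. We put

$$\rho_k^n:=\frac{P_k}{\sigma_k^n},\qquad\rho_0:=\min_{n,k}\rho_k^n,\qquad a_0:=\min_{n,\ k\ne l}\sqrt{\alpha_{lk}^n\alpha_{kl}^n}.$$

### B. The threshold function

For real $j\ge0$ and $\rho>0$, let

$$h(j,\rho):=\max_{0\le x\le1}\big\{\log(1+\rho x)+j\log(1-x)\big\}. \tag{3}$$

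This will be a lower bound on what a user with $j$ tones gains from one more. It is nonincreasing in $j$ and vanishes for $j\ge\rho$. For $j\le\rho$ the maximizer is $x=(\rho-j)/(\rho(1+j))$, so

$$h(j,\rho)=(1+j)\log\frac{1+\rho}{1+j}+j\log\frac j\rho. \tag{4}$$

The value of a tone shared by many weak users will be given by the elementary identity

$$\sup_{s\ge0}\Big\{\frac s{1+as}-u^2s\Big\}=\frac{(1-u)^2}a\qquad(a>0,\ 0\le u\le1). \tag{5}$$

The threshold balances these two quantities.

*Definition 2.1:* Let

$$\tau(j,\rho):=\frac{(1-\sqrt{j/\rho})^2}{h(j,\rho)}\quad(0\le j<\rho),\qquad\tau(\rho,\rho):=\frac12\Big(1+\frac1\rho\Big).$$

For an integer $m\ge1$, put $J:=\min\{m-1,\rho\}$ and

$$a^*(\rho,m):=\max\{\tau(0,\rho),\ \tau(J,\rho)\}. \tag{6}$$

Note that $\tau(0,\rho)=1/\log(1+\rho)$. The function $\tau$ is continuous at $j=\rho$, because $h$ and $\partial h/\partial j$ vanish there and $\partial^2h/\partial j^2=1/(j(1+j))$.

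Finally, let

$$\mu_m:=\frac{m^m}{(m-1)^{m-1}},\qquad\mu_1:=1,$$

so that $m\le\mu_m<em$. For $\rho\ge m-1$, formula (4) becomes

$$h(m-1,\rho)=\log\frac\rho{\mu_m}+m\log\Big(1+\frac1\rho\Big). \tag{7}$$

It follows that $1/a^*(\rho,m)=\log(\rho/\mu_m)+o(1)$ as $\rho/m\to\infty$.

## III. GLOBAL OPTIMALITY OF FDMA

We first derive a condition that depends on $K$ only through the number of tones per user. We then sharpen it for a given $K$ and weak crosstalk.

### A. Analysis for an arbitrary number of users

For $a>0$, $s>0$ and $0\le t\le1$, define

$$r(s,t):=\log\Big(1+\frac{st}{t+a(1-t)s}\Big). \tag{8}$$

This function is nondecreasing in $s$ and strictly increasing in $t$, with $r(s,0)=0$ and $r(s,1)=\log(1+s)$. We regard $t$ as a share of a tone. The first proposition replaces the crosstalk matrix by such shares.

*Proposition 3.1:* Suppose that $a_0>a>0$ and that tone $n$ is shared. Then there are numbers $t_k^n>0$, one for each active user and summing to 1, such that $R_k^n<r(S_k^n/\sigma_k^n,\,t_k^n)$.

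*Proof:* We omit $n$ and let all indices range over the active users. Put

$$i_k:=\sum_{l\ne k}\frac{\alpha_{lk}S_l}{S_k},\qquad\theta_k:=\frac a{a+i_k}.$$

Then $i_k=a(1-\theta_k)/\theta_k$, so $R_k=r(S_k/\sigma_k,\theta_k)$. For $k\ne l$, the arithmetic-geometric mean inequality gives

$$\theta_k^2\frac{\alpha_{lk}S_l}{S_k}+\theta_l^2\frac{\alpha_{kl}S_k}{S_l}>2a\theta_k\theta_l.$$

Summing over pairs, we obtain

$$a\sum_k\theta_k=\sum_k\theta_k^2(a+i_k)>a\Big(\sum_k\theta_k\Big)^2.$$

Hence $\sum_k\theta_k<1$, and we may take $t_k=\theta_k/\sum_l\theta_l$. ∎

Next we show that an unused tone has a guaranteed value.

*Proposition 3.2:* Suppose that $N\le mK$ and $\rho_0\ge\rho$. If an FDMA allocation leaves $M$ tones unused, then some FDMA allocation has a sum-rate larger by at least $M\,h(m-1,\rho)$.

*Proof:* Treat the unused tones one at a time. At each step fewer than $mK$ tones are in use, so some user $k$ occupies at most $m-1$ tones. Multiply its powers by $1-x$ and put power $xP_k$ on the new tone. Each of its old tones loses at most $-\log(1-x)$, and the new tone contributes at least $\log(1+\rho x)$. Choose $x$ as in (3). ∎

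We now introduce fractional FDMA allocations. A user may hold a fraction $q$ of a tone at power level $zP_k$. It is credited with rate $q\log(1+\rho_k^nz)$ and is charged the fraction

$$c(q,z):=1-(1-z)^q\qquad(0\le q\le1,\ 0\le z<1) \tag{9}$$

of its budget. This charge is at least the time-sharing charge $qz$, and it equals $z$ when $q=1$. At the threshold crosstalk, every share can be traded for such a fraction.

*Proposition 3.3:* Let $a=a^*(\rho,m)$ and $p=h(m-1,\rho)$. For all $\rho'\ge\rho$, $0<t\le1$ and $0<x<1$, there are $q\in[0,t]$ and $z\in[0,1)$ such that

$$c(q,z)\le x\qquad\text{and}\qquad r(\rho'x,t)\le q\log(1+\rho'z)+(t-q)p.$$

*Proof:* See Appendix A. ∎

With the charge (9), fractional allocations can be rounded without loss. An auxiliary user $0$ collects the unassigned parts of the tones.

*Proposition 3.4:* Let $p\ge0$. Let $q_k^n\ge0$ satisfy $\sum_{k=0}^Kq_k^n=1$ for every $n$, and let $z_k^n\in[0,1)$ satisfy $\sum_nc(q_k^n,z_k^n)\le1$ for every $k\in\mathcal K$. Then there is an FDMA allocation, with sum-rate $R$ and $M$ unused tones, such that

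$$R+pM\ \ge\ \sum_n\Big(p\,q_0^n+\sum_{k\in\mathcal K}q_k^n\log(1+\rho_k^nz_k^n)\Big). \tag{10}$$

*Proof:* See Appendix B. ∎

These four propositions give the main sufficient condition.

**Theorem 3.1:** Suppose that $N\le mK$, $\rho_0\ge\rho>0$ and $a_0>a^*(\rho,m)$. Then every global maximum of (2) is FDMA.

*Proof:* Put $a=a^*(\rho,m)$ and $p=h(m-1,\rho)$. Consider a feasible allocation that has a shared tone, and write $x_k^n=S_k^n/P_k$. On shared tones, choose $t_k^n$ by Proposition 3.1. On a tone with one active user, give that user the share 1. Then

$$\sum_{n,k}R_k^n<\sum_{(n,k)\ \text{active}}r(\rho_k^nx_k^n,\,t_k^n). \tag{11}$$

Since this inequality is strict, we may shrink all $x_k^n$ on its right side slightly and assume that $x_k^n<1$.

Apply Proposition 3.3 to each active pair to obtain $q_k^n$ and $z_k^n$, and set $q_k^n=z_k^n=0$ for the other pairs. Put $q_0^n=1-\sum_{k\in\mathcal K}q_k^n$. This number is at least the sum of $t_k^n-q_k^n$ over the users active on tone $n$. The hypotheses of Proposition 3.4 hold, and the right side of (11) is at most the right side of (10).

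By Propositions 3.4 and 3.2, some FDMA allocation has a sum-rate at least equal to the right side of (10). So the given allocation is not a global maximum. ∎

For example, if $N\le3K$, the threshold $a^*$ is approximately $0.45$, $0.27$ and $0.13$ at $\rho=10$, $10^2$ and $10^4$. Taking $m$ so large that $J=\rho$ gives a condition free of $K$ and $N$.

*Corollary 3.1:* Every global maximum of (2) is FDMA if

$$a_0>\max\Big\{\frac1{\log(1+\rho_0)},\ \frac12\Big(1+\frac1{\rho_0}\Big)\Big\}.$$

### B. Improved analysis for a given number of users

For weak crosstalk, Theorem 3.1 asks for $\rho_0$ close to $\mu_me^{1/a_0}$. Less power is needed when there are few users. Define

$$G_K(a):=\max_{2\le d\le K}\Big(1+\frac1{(d-1)a}\Big)^d, \tag{12}$$

where $d$ is an integer. For fixed $K$, we have $G_K(a)\sim((K-1)a)^{-K}$ as $a\to0$. The equalization step in the next proof parallels the reduction to equal powers for symmetric networks in [4].

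*Proposition 3.5:* Suppose that $a_0>a>0$. At a global maximum of (2), every shared tone $n$ satisfies $\sum_kR_k^n<\log G_K(a)$.

*Proof:* Let $s=\max_kS_k^n/\sigma_k^n$. By Proposition 3.1, the rate on the tone is strictly less than the maximum of $\sum_{k=1}^Kr(s,t_k)$ over the probability simplex. Choose a maximizer with as few positive coordinates as possible.

We can write $e^{r(s,t)}=(1+\beta t)/(1+\gamma t)$ for constants $\beta,\gamma>-1$. If $t_k+t_l$ is held fixed, then $e^{r(s,t_k)+r(s,t_l)}$ is a linear fractional function of $t_kt_l$, so it is strictly monotone or constant. If $t_k$ and $t_l$ were positive and unequal, this function would have an interior maximum and would be constant. We could then make one of the two coordinates zero, contrary to our choice.

Thus the positive coordinates all equal $1/d$ for some $d$, and the maximum is

$$d\log\Big(1+\frac s{1+a(d-1)s}\Big)\le\max\{\log(1+s),\ \log G_K(a)\}.$$

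At a global maximum the rate on the tone is at least $\log(1+s)$, since otherwise we could improve it by silencing all but one user. The claim follows. ∎

**Theorem 3.2:** Suppose that $N\le mK$, $a_0\ge a>0$ and

$$\rho_0\ \ge\ \mu_m\,G_K(a).$$

Then every global maximum of (2) is FDMA.

*Proof:* By (7), $h(m-1,\rho_0)>\log G_K(a)$. By continuity, we may decrease $a$ slightly and keep this inequality, so that Proposition 3.5 applies.

Suppose a global maximum has $M\ge1$ shared tones. Switching them off loses less than $M\log G_K(a)$ and leaves an FDMA allocation. Proposition 3.2 then recovers at least $M\,h(m-1,\rho_0)$, a contradiction. ∎

## IV. SYSTEMS WITHOUT AN OPTIMAL FDMA SOLUTION

We now show that neither theorem can be substantially improved. All crosstalk coefficients in our examples are equal, so the conclusions persist if the bound on pairwise products is replaced by a bound on individual coefficients.

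**Theorem 4.1:** Let $m\ge1$ be an integer and let $\rho>0$. Suppose that $\rho\ge m-1$ or that $\rho$ is an integer. Let $0<a<a^*(\rho,m)$. For every sufficiently large $K$, there is a system with $N=mK$, $\rho_0\ge\rho$ and all crosstalk coefficients equal to $a$, in which no global maximum of (2) is FDMA.

*Proof:* Each tone but one is nearly noiseless for a designated user. The remaining tone is worth more when many users put a little power on it than when any one user takes it. See Appendix C. ∎

Theorem 3.2 is nearly attained by a frequency flat system.

**Theorem 4.2:** Let $K\ge2$, $N\ge1$, $m=\lceil N/K\rceil$ and $0<a\le1/1600$. Consider the system in which all noise powers equal 1, all crosstalk coefficients equal $a$, and all budgets equal

$$\rho=(1-20\sqrt a)\,\mu_m\,G_K(a).$$

No global maximum of (2) is FDMA.

*Proof:* See Appendix D. ∎

For fixed $K$ and $N$, Theorems 3.2 and 4.2 show that the power needed for global optimality is asymptotic to

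$$\frac{m^m}{(m-1)^{m-1}}\cdot\frac1{((K-1)a)^K}\qquad(a\to0).$$

If $N\ge K\ge3$ and $a$ is small, the system of Theorem 4.2 satisfies (1) with $C=1$. Every division of the tones that serves all users then gives a local maximum, yet none gives a global one.

The gap also appears at moderate parameters. Take $K=4$ and $N=12$, the dimensions used in the experiments of [1]. Let all noise powers be 1, all crosstalk coefficients $0.1$, and all budgets $333$. Then (1) holds with $C=3$. The best FDMA allocation achieves $\log112\approx4.72$ per tone. Spreading every user over all tones achieves $4\log(1+27.75/9.325)\approx5.52$ per tone.

## V. CONCLUDING REMARKS

High power does make FDMA globally sum-rate optimal for any positive crosstalk, as the experiments in [1] suggested. For weak crosstalk and three or more users, however, much more power is needed than for local optimality. The worst-case requirement per assigned tone has order $a^{-K}$ for a fixed number $K$ of users, and order $e^{1/a}$ when that number is unrestricted.

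Two cases are not settled exactly. For non-integer $\rho<m-1$, Theorem 3.1 applies, but we have not shown that its threshold is the best possible. For a given $K$, our bounds meet only as $a\to0$. It would also be of interest to find the corresponding thresholds for weighted sum-rates and for proportional fairness.

## APPENDIX A
## PROOF OF PROPOSITION 3.3

The first lemma reduces a general share to the extreme cases $t\to0$ and $t=1$.

*Lemma A.1:* Let $\rho>0$, $a\ge1/\log(1+\rho)$, $y>0$ and $0<t\le1$. Put $\ell(y):=\log(1+\rho(1-e^{-y}))$. Then

$$r\big(\rho(1-e^{-ty}),\,t\big)\le tH,\qquad\text{where }H:=\max\Big\{\ell(y),\ \frac{\rho y}{1+a\rho y}\Big\}.$$

*Proof:* By (8), the claim is equivalent to $D(t)\le0$, where

$$D(t):=A(t)-\frac{B(t)}\rho-a(1-t),\qquad A(t):=\frac t{e^{tH}-1},\qquad B(t):=\frac t{1-e^{-ty}}.$$

These functions extend continuously to $t=0$. The definition of $H$ gives $D(1)\le0$ and

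$$D(0)=\frac1H-\frac1{\rho y}-a\le0.$$

Let $\chi(w)$ be the second derivative of $w/(e^w-1)$. Then $A''(t)=H\chi(tH)$ and $B''(t)=y\chi(ty)$. With $u=w/2$,

$$\chi(w)=\frac{u\coth u-1}{2\sinh^2u}>0.$$

We will use the classical expansion

$$\coth u-\frac1u=\sum_{i\ge1}\frac{2u}{u^2+i^2\pi^2}. \tag{13}$$

It shows that $(u\coth u-1)/u^2$ decreases for $u>0$. So does $u^2/\sinh^2u$, and hence $\chi$ is strictly decreasing. On the other hand,

$$w\,\chi(w)(e^w-1)=\frac{2w}{1-e^{-w}}\,(u\coth u-1) \tag{14}$$

is a product of positive increasing functions, so it is increasing.

*Case 1: $y\le\rho H$.* Suppose that $D$ has a positive maximum at some $t\in(0,1)$. There $A(t)>B(t)/\rho$, which gives

$$\frac1\rho<\frac{1-e^{-ty}}{e^{tH}-1}<\frac{e^{ty}-1}{e^{tH}-1}.$$

If $y\le H$, this inequality and the monotonicity of (14) yield $y\chi(ty)/\rho<H\chi(tH)$. If $y>H$, the same conclusion follows from $y/\rho\le H$ and $\chi(ty)<\chi(tH)$. In both cases $D''(t)>0$, which is impossible at a maximum.

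*Case 2: $y>\rho H$.* Put $z=1-e^{-y}$ and $s=\rho z$, so that $H\ge\ell(y)=\log(1+s)$. The convex function $A$ lies below its chord, and the convex function $B$ lies above its tangent at 1. Therefore

$$A(t)\le\frac{1-t}{\log(1+s)}+\frac ts,\qquad B(t)\ge\frac tz+(1-t)\frac{y(1-z)}{z^2}.$$

Since $a\ge1/\log(1+\rho)$, it suffices to prove

$$\frac1{\log(1+s)}-\frac1{\log(1+\rho)}=\int_s^\rho\frac{dv}{(1+v)\log^2(1+v)}\ \le\ \frac{y(\rho-s)}{s^2}. \tag{15}$$

Suppose first that $\rho^2\le6$. Differentiating (13) gives $u^{-2}-\sinh^{-2}u\le1/3$. With $1+v=e^{2u}$, this bounds the integrand by $v^{-2}+1/12$. The integral is thus at most

$$(\rho-s)\Big(\frac1{s\rho}+\frac1{12}\Big).$$

Since $y\ge z+z^2/2$, we have $y/s^2\ge1/(s\rho)+1/(2\rho^2)$, and (15) follows.

Suppose next that $\rho^2>6$. Then $\ell(2)>\log3>1$. The function $\ell$ is concave with $\ell(0)=0$, so $\rho\ell(w)>w$ for $0<w\le2$. As $y>\rho\ell(y)$, we must have $y>2$. Hence $\ell(y)>1$ and $y>\rho>s$. The integrand is then less than $1/s<y/s^2$, and (15) follows again. ∎

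The second lemma explains why only $j=0$ and $j=J$ appear in (6).

*Lemma A.2:* Let $a=a^*(\rho,m)$ and $p=h(m-1,\rho)$. For all $\rho'\ge\rho$ and $0\le u\le1$,

$$(1-u)^2\le a\max\{h(\rho'u^2,\rho'),\ p\}.$$

*Proof:* Note that $p=h(J,\rho)$, and put $u_0=\sqrt{J/\rho}$. If $u\ge u_0$, then $(1-u)^2\le(1-u_0)^2\le ap$.

Now let $u<u_0$. The quantity

$$h(\rho'u^2,\rho')=\sup_{0\le s<\rho'}\big\{\log(1+s)+u^2\rho'\log(1-s/\rho')\big\}$$

is nondecreasing in $\rho'$. It therefore suffices to show that

$$f(u):=a\,h(\rho u^2,\rho)-(1-u)^2$$

is nonnegative on $[0,u_0]$. By (6), $f(0)\ge0$ and $f(u_0)\ge0$. By (4), $f(1)=f'(1)=0$ and

$$f''(u)=2a\rho\log\frac{(1+\rho)u^2}{1+\rho u^2}+\frac{4a\rho}{1+\rho u^2}-2,\qquad f'''(u)=\frac{4a\rho(1-\rho u^2)}{u(1+\rho u^2)^2}.$$

Thus $f''$ increases for $u<\rho^{-1/2}$ and decreases afterwards. In particular, it cannot be negative between two points at which it is nonnegative.

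Suppose that $f(u)<0$ for some $u\in(0,u_0)$. The mean value theorem gives points $0<v_1<u<v_2<u_0$ with $f'(v_1)<0<f'(v_2)$. So $f''$ is positive somewhere in $(v_1,v_2)$.

If $u_0<1$, there is a point $v_3\in(u_0,1)$ with $f'(v_3)\le0$. Then $f''$ is negative somewhere in $(v_2,v_3)$ and nonnegative somewhere in $(v_3,1)$, a contradiction.

If $u_0=1$, then $f''$ is negative somewhere in $(v_2,1)$. But $a\ge\tau(\rho,\rho)$ gives $f''(1)=4a\rho/(1+\rho)-2\ge0$, again a contradiction. ∎

We now prove the proposition. Let $y=-t^{-1}\log(1-x)$, and let $\ell$ be the function in Lemma A.1 with $\rho'$ in place of $\rho$. It is bounded and concave, and (3) gives

$$h(j,\rho')=\sup_{w\ge0}\{\ell(w)-jw\}.$$

Choose $\theta\in[0,1]$ to maximize the continuous function

$$\omega(\theta):=\theta\,\ell(y/\theta)+(1-\theta)p,\qquad\omega(0):=p.$$

We claim that, for some $j\in[0,\rho']$,

$$\omega(\theta)=jy+\max\{h(j,\rho'),\ p\}. \tag{16}$$

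If $\theta=0$, then $\ell(w)\le p$ for all large $w$. So $h(0,\rho')\le p$, and we take $j=0$.

If $\theta>0$, take $j=\ell'(y/\theta)$. Then

$$\omega(\theta)=jy+\theta h(j,\rho')+(1-\theta)p,\qquad\omega'(\theta)=h(j,\rho')-p.$$

This derivative is nonnegative, and it is zero unless $\theta=1$. This proves (16).

By (5) with $u^2=j/\rho'$, Lemma A.2 and (16),

$$\frac{\rho'y}{1+a\rho'y}\le jy+\frac{(1-u)^2}a\le\omega(\theta).$$

Also $\ell(y)=\omega(1)\le\omega(\theta)$. Since $a\ge1/\log(1+\rho')$, Lemma A.1 yields $r(\rho'x,t)\le t\,\omega(\theta)$.

If $\theta=0$, take $q=z=0$. Otherwise take $q=\theta t$ and $z=1-e^{-y/\theta}$, so that $c(q,z)=x$. In both cases $t\,\omega(\theta)=q\log(1+\rho'z)+(t-q)p$, as required.

## APPENDIX B
## PROOF OF PROPOSITION 3.4

The numbers $z_k^n$ stay fixed throughout. Write $\ell_k^n=\log(1+\rho_k^nz_k^n)$ and $c_k^n=c(q_k^n,z_k^n)$. For $\mathcal L\subseteq\mathcal N$ and $b\ge0$, define the water-filling value

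$$V_k(\mathcal L,b):=\max\Big\{\sum_{n\in\mathcal L}\log(1+b\rho_k^nx^n)\ :\ x^n\ge0,\ \sum_{n\in\mathcal L}x^n\le1\Big\}.$$

It is nondecreasing in $b$. It is also convex in $\log b$, being a maximum of functions with that property. Moreover, for $n\notin\mathcal L$,

$$V_k(\mathcal L\cup\{n\},\,b+z_k^n)\ge V_k(\mathcal L,b)+\ell_k^n. \tag{17}$$

*Step 1: A potential function.* For $k\in\mathcal K$, put

$$\mathcal L_k=\{n:q_k^n=1\},\qquad\mathcal F_k=\{n:0<q_k^n<1\},\qquad Q_k=\sum_{n\in\mathcal F_k}q_k^n,$$

and define the remaining budget

$$b_k:=\begin{cases}\prod_{n\in\mathcal F_k}(1-c_k^n)&\text{if }Q_k\le1,\\[2pt]1-\sum_{n\in\mathcal F_k}c_k^n&\text{if }Q_k>1.\end{cases}$$

In either case,

$$b_k\ge1-\sum_{n\in\mathcal F_k}c_k^n. \tag{18}$$

Whenever all $b_k\ge0$, let

$$\Psi(q):=p\sum_nq_0^n+\sum_{k\in\mathcal K}\Big(\sum_{n\in\mathcal F_k}q_k^n\ell_k^n+V_k(\mathcal L_k,b_k)\Big).$$

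For the given $q$, the hypothesis and (18) imply $b_k\ge\sum_{n\in\mathcal L_k}z_k^n$. So $\Psi(q)$ is at least the right side of (10). If $q$ is integral, then every $b_k=1$, and water-filling on the sets $\mathcal L_k$ gives an FDMA allocation with $R+pM\ge\Psi(q)$. It remains to make $q$ integral without decreasing $\Psi$.

*Step 2: A direction.* Suppose that $q$ has $E>0$ fractional entries, including those of user $0$. We seek a nonzero vector $\delta$, supported on these entries, such that

- (i) $\sum_{k=0}^K\delta_k^n=0$ for every tone with a fractional entry;
- (ii) $\sum_{n\in\mathcal F_k}\delta_k^n=0$ for every $k\in\mathcal K$ with $Q_k=1$;
- (iii) $\sum_{n\in\mathcal F_k}\delta_k^n\,\frac{\partial c}{\partial q}(q_k^n,z_k^n)=0$ for every $k\in\mathcal K$ with $Q_k>1$.

Each tone in (i) has at least two fractional entries, and so does each user in (ii) or (iii). Hence there are at most $E/2$ tone equations and at most $E/2$ user equations. If there are fewer than $E$ equations in all, then $\delta$ exists.

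Otherwise there are exactly $E/2$ of each kind, and the users with $Q_k\ge1$ hold all the fractional entries. These entries sum to the number of tones in (i), which is $E/2$. So each of these users has $Q_k=1$. The sum of the equations (i) then equals the sum of the equations (ii). The equations are dependent, and again $\delta$ exists.

*Step 3: A move.* Keep the sets $\mathcal L_k$ and $\mathcal F_k$ fixed. Consider the values of $\lambda$ for which $q+\lambda\delta$ has entries in $[0,1]$ and satisfies

$$\sum_{n\in\mathcal F_k}(q_k^n+\lambda\delta_k^n)\le1\qquad\text{for every }k\text{ with }Q_k\le1.$$

By (ii), they form a compact interval with $0$ in its interior.

On this interval, define $\tilde\Psi(\lambda)$ by the formula for $\Psi$ at $q+\lambda\delta$, with the following budgets. For a user with $Q_k>1$, hold $b_k$ at its present value. For a user with $Q_k\le1$, use the product formula, whose logarithm is affine in $\lambda$ by (9). Then $\tilde\Psi$ is convex and $\tilde\Psi(0)=\Psi(q)$. So $\tilde\Psi(\lambda)\ge\Psi(q)$ at one endpoint $\lambda$. Put $q'=q+\lambda\delta$ for this endpoint.

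Now recompute the sets and budgets at $q'$. We check that the new budgets are nonnegative and that $\Psi(q')\ge\tilde\Psi(\lambda)$.

Suppose that $Q_k>1$. Since $c$ is concave in $q$, condition (iii) shows that $\sum_{n\in\mathcal F_k}c_k^n$ has not increased. An entry that reaches 0 has charge 0, and an entry that reaches 1 has charge $z_k^n$. By (18), the new budget is at least $b_k$ plus the sum of $z_k^n$ over the entries that reach 1. By (17), the user's contribution to $\Psi(q')$ is at least its contribution to $\tilde\Psi(\lambda)$.

Suppose that $Q_k\le1$. If no entry in $\mathcal F_k$ reaches 1, the two contributions coincide. If entry $n$ reaches 1, the other entries in $\mathcal F_k$ are zero. The budget used in $\tilde\Psi(\lambda)$ is then $1-z_k^n$, the new budget is 1, and (17) applies.

*Step 4: Termination.* Integral entries are never changed. In a move that creates no new integral entry, users with $Q_k=1$ keep that property and at least one more user acquires it. So the number of fractional entries drops at least once in every $K+1$ moves, and the process ends at an integral $q$.

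## APPENDIX C
## PROOF OF THEOREM 4.1

Under the hypothesis, $J$ is an integer. By (6) and the continuity of $\tau$, we can choose $j\in\{0,J\}$ and $\rho'\ge\rho$ such that $\rho'>j$ and $a<\tau(j,\rho')$. By (5), there is $s>0$ with

$$\frac s{1+as}-\frac{js}{\rho'}>h(j,\rho').$$

Put $d=K-1$. As $d\to\infty$, the left side is the limit of

$$\Gamma_d:=d\log\Big(1+\frac s{d+a(d-1)s}\Big)+dj\log\Big(1-\frac s{\rho'd}\Big).$$

Take any $K$ so large that $s<\rho'd$ and $\Gamma_d>h(j,\rho')$.

Let $N=mK$, and let all budgets be 1. Tone 1 has no owner. Each user $k<K$ owns $n_k=j$ of the other tones, and user $K$ owns the remaining $n_K$ tones. Note that $n_K\ge K+m-2\ge j$. Set $\sigma_k^n=\varepsilon$ if user $k$ owns tone $n$, and $\sigma_k^n=1/\rho'$ otherwise, where $0<\varepsilon<1/\rho'$. Then $\rho_0=\rho'\ge\rho$. Define

$$R_\varepsilon:=(N-1)\log\frac1\varepsilon-\sum_kn_k\log n_k.$$

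Let each user $k<K$ put power $s/(\rho'd)$ on tone 1, and let every user spread its remaining power evenly over the tones it owns. This allocation has a sum-rate of at least $R_\varepsilon+\Gamma_d$.

Now consider an FDMA allocation. If some owned tone is not used by its owner, the sum-rate is at most

$$(N-2)\log(1+1/\varepsilon)+2\log(1+\rho'),$$

which is less than $R_\varepsilon$ for small $\varepsilon$.

Otherwise, tone 1 carries power $x\in[0,1]$ from a single user $k$. By concavity of the logarithm, the sum-rate is at most

$$R_\varepsilon+\sum_{l\ne k}n_l\log(1+n_l\varepsilon)+n_k\log(1+n_k\varepsilon-x)+\log(1+\rho'x).$$

Substitute $x=(1+n_k\varepsilon)\tilde x$, and use (3) together with $n_k\ge j$. The last expression is then at most

$$R_\varepsilon+h(j,\rho')+N\log(1+N\varepsilon).$$

For small $\varepsilon$ this is less than $R_\varepsilon+\Gamma_d$. Hence no FDMA allocation is a global maximum.

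## APPENDIX D
## PROOF OF THEOREM 4.2

Write $G=G_K(a)$. We have $G\ge a^{-2}$ and $\rho\ge mG/2$.

Under FDMA, a user with $n$ tones achieves at best $g(n):=n\log(1+\rho/n)$, where $g(0)=0$. Since $g$ is increasing and concave, dividing the tones as evenly as possible gives a best FDMA allocation. In it, every user has at most $m$ tones and some user has exactly $m$. We improve this allocation in two steps.

First, take one tone from a user with $m$ tones, and let that user spread its budget over the rest. We have

$$g(n)=n\log\frac\rho n+n\log\Big(1+\frac n\rho\Big),$$

and the derivative of the last term is at most $2n/\rho$. So the loss is

$$g(m)-g(m-1)\le\log\frac\rho{\mu_m}+\frac{2m}\rho\le\log G-20\sqrt a+4a^2. \tag{19}$$

Second, let $d$ attain the maximum in (12). Let $d$ users each put the fraction $x=4\sqrt a/(md)$ of their budget on the freed tone, and scale their other powers by $1-x$. As $x\le1/2$, the loss on the other tones is at most

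$$-dm\log(1-x)\le2dmx=8\sqrt a. \tag{20}$$

Put $I=a(d-1)$. By convexity of $v\mapsto\log(1+1/v)$, the rate on the freed tone is

$$d\log\Big(1+\frac1{I+1/(\rho x)}\Big)\ge\log G-\frac m{4\sqrt a\,\rho}\cdot\frac{d^2}{I(1+I)}.$$

We claim that $d^2/(I(1+I))\le18aG$. If $d=2$, the left side is at most $4/a\le4aG$. If $d\ge3$, it is at most $9/(4a^2)$, while $G\ge(2a)^{-3}$. This proves the claim.

Since $\rho\ge mG/2$, the rate on the freed tone is at least $\log G-9\sqrt a$. Subtracting (19) and (20), the net gain over the best FDMA allocation is at least $3\sqrt a-4a^2>0$. Hence no global maximum is FDMA.
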